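\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.2cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\rint}{rint}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\cl}{cl}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{The Law of the Limit of Stochastic Differential Inclusions\\ driven by Maximal Monotone Operators}
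\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under square-integrable noise, the solution of a stochastic differential inclusion driven by a maximal monotone operator on $\R^d$ converges, at least on average, to a random zero of the operator. We ask how this zero is distributed. For every such operator and nondegenerate noise, we prove that its law dominates the Lebesgue measure of the solution set, and is equivalent to that measure when the noise decays slowly enough. If the deterministic flow converges at rate $t^{-\beta}$ and the noise has size $t^{-\alpha}$, equivalence holds for $\alpha\le\frac12+\beta$, and the law has a density on each face of the solution set for $\alpha\le\frac12+2\beta$. Both thresholds are optimal. We also prove a local limit theorem in total variation and, for convex functions with a H\"older error bound, a necessary and sufficient condition for equivalence that covers all noise schedules.
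\end{abstract}

\section{Introduction}

Let $\varphi\colon\R^d\to\R\cup\{\infty\}$ be a proper, convex, lower semicontinuous function that attains its minimum. Every trajectory of the subgradient flow $-x'(t)\in\partial\varphi(x(t))$ converges to a minimizer \cite{Bruck}. When there are many minimizers, the flow can favour very special ones. For $\varphi(x)=x_+^2$, for instance, all positive initial points are sent to the endpoint of the solution set.

Noise in the first-order information is modelled by the stochastic differential inclusion (SDI)
\begin{equation}\label{SDI}
dX_t\in-A(X_t)\,dt+\sigma(t,X_t)\,dB_t,\qquad X_0\in\cl\dom A,
\end{equation}
where $A$ is maximal monotone and $\cS:=A^{-1}(0)\neq\emptyset$. Its long-time behaviour has been studied under various structural assumptions in \cite{MS,MFA1,MFA2,BS,Luke}. Garrido, P\'erez-Aros and Staudigl \cite{GPS} treat arbitrary $A$, including operators whose domain has empty interior. For square-integrable noise, they show that the time averages of $X$ converge almost surely to an $\cS$-valued random variable $X^\star$. They also show that $X_t$ itself converges if all deterministic trajectories do.

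These results do not say which zero is found. In this work we ask: \emph{does $X^\star$ have a density on $\cS$?} The question is singular in several ways. The set $\cS$ usually has empty interior, the drift has no regularity, and the noise has vanished by the time the limit is reached.

Our first contribution holds for every maximal monotone operator and nondegenerate noise. The law of $X^\star$ charges every subset of $\cS$ of positive relative Lebesgue measure. A singular part can only be produced by paths whose distance to the limit set is infinitely larger than the noise still to come (Theorem~\ref{thm:main}). Hence, for slowly decaying noise, the law is equivalent to Lebesgue measure on $\cS$, and $X^\star$ has almost surely any given property that almost every solution has. We also obtain the converse of the convergence theorem of \cite{GPS}: $X_t$ converges almost surely \emph{only if} all deterministic trajectories converge.

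Our second contribution is to determine how slow the noise must be. There are two thresholds. If the deterministic flow approaches $\cS$ at rate $t^{-\beta}$ and $\sigma=(1+t)^{-\alpha}\mathrm{Id}$, then:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
noise exponent & law of $X^\star$\\\hline
$\frac12<\alpha\le\frac12+\beta$ & equivalent to Lebesgue measure on $\cS$\\
$\frac12+\beta<\alpha\le\frac12+2\beta$ & has a density inside each face, but can charge proper faces\\
$\alpha>\frac12+2\beta$ & can have atoms in the relative interior of $\cS$
\end{tabular}
\end{center}
The last phenomenon requires $\cS$ to have empty interior in $\aff(\dom A)$. For $\alpha<\frac12+2\beta$, the conditional law of $X^\star$ is asymptotically Gaussian on each face, in total variation. Finally, for convex functions with an error bound of exponent $p\ge1$, we characterize all noise schedules that guarantee equivalence (Theorem~\ref{thm:exact}).

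To our knowledge, the law of $X^\star$ has not been described before. The closest work is of three kinds. Stochastic gradient methods near a \emph{smooth} manifold of minimizers with nondegenerate normal Hessian are studied in \cite{FGJ,DK,LWA}, which give rates, central limit theorems and small-step limits. Densities at \emph{finite} times are known for many nonsmooth equations; see \cite{LNS} for reflected diffusions and \cite{FP} for a method based on comparison with a Gaussian variable. Nonconvergence to \emph{unstable} equilibria is proved in \cite{Pem,BD}, and from that literature we borrow the scheme of combining a conditional escape probability with a zero--one law. Here no equilibrium is unstable, and the set to be avoided is an arbitrary null set. We shift the noise along a finite-dimensional family of directions, in the spirit of Bismut \cite{Bismut}. Monotonicity and Brouwer's theorem then show that the shifted limits cover a ball of solutions. This replaces any nondegeneracy of a derivative.

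The paper is organized as follows. Section~\ref{sec:prelim} contains notation and two auxiliary lemmas. Section~\ref{sec:model} presents the model and the estimates for shifted solutions. Section~\ref{sec:law} proves the results for general operators. Section~\ref{sec:sub} treats subdifferentials and shows that both thresholds are optimal.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $d(x;C)$ for the distance to a set. For a subspace $W$, $P_W$ is the orthogonal projection onto $W$, and $\B^W_r$ is the closed ball of $W$ with centre $0$ and radius $r$. For a nonempty closed convex set $F$, $\lambda_F$ is the Lebesgue measure of $\aff F$ restricted to $F$ (a Dirac mass if $F$ is a point). We write $\mu\sim\lambda$ if the two measures have the same null sets. We use L\'evy's zero--one law, the conditional Borel--Cantelli lemma and standard stochastic calculus as in \cite{Kal}.

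\subsection{Recurrent points of a monotone flow}

Throughout, $A$ is maximal monotone on $\R^d$ and, after a translation, $0\in\cS$. Put $D:=\cl\dom A$ and $L:=\operatorname{span}D$. Let $(T_t)$ be the nonexpansive semigroup on $D$ generated by $-A$ \cite{Brezis}. Define
\begin{gather*}
\cR:=\{x\in D:\liminf_{t\to\infty}\|T_tx-x\|=0\},\qquad V:=\operatorname{span}\cR,\\
\rho_R(t):=\sup\{d(T_tx;\cR):x\in D,\ \|x\|\le R\}.
\end{gather*}
The next lemma is a finite-dimensional form of classical facts \cite{DS}.

\begin{lemma}\label{lem:rec}
The set $\cR$ is closed and convex, and $\rho_R(t)\downarrow0$ for every $R$. There is a skew-symmetric matrix $K$, vanishing on $V^\perp$, such that:
\begin{enumerate}[label=(\alph*)]
\item $e^{tK}\cR=\cR$ for $t\in\R$, and every $x\in\cR$ satisfies $T_tx=e^{tK}x$ and $-Kx\in A(x)$;
\item $\cS=P_{\ker K}\cR$, and all trajectories of $(T_t)$ converge if and only if $K=0$, that is, $\cR=\cS$.
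\end{enumerate}
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem there are $a_j\to\infty$ such that $\tau_j:=a_{j+1}-a_j\to\infty$ and $T_{a_j}\to\Pi_0$ locally uniformly. Along a subsequence of indices, $T_{\tau_j}\to\Pi$, and $\Pi\Pi_0=\Pi_0$. The fixed-point set $C$ of the nonexpansive map $\Pi$ is closed, convex and $T_t$-invariant. It contains $\cS$ and $\Pi_0(D)$. Thus $d(T_tx;C)$ decreases to $0$, uniformly on bounded sets. This gives $\cR\subset C$, and $C\subset\cR$ by definition.

For $x,y\in\cR$, the function $\|T_tx-T_ty\|$ is nonincreasing and tends to $\|x-y\|$ along a subsequence, so it is constant. Since $T_t0=0$, the map $T_t$ preserves inner products on $\cR$ and extends to an orthogonal map of $V$. These maps form a continuous semigroup, hence equal $e^{tK}$ with $K$ skew. For $x\in\cR$, the point $e^{-tK}x$ is a cluster point of $(T_{\tau_j-t}x)_j$, so it lies in $\cR$. For $(u,u^*)\in\gph A$ we have
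\[
\tfrac12\|T_hx-u\|^2-\tfrac12\|x-u\|^2\le-\int_0^h\langle u^*,T_\tau x-u\rangle\,d\tau .
\]
Dividing by $h\downarrow0$ gives $\langle-Kx-u^*,x-u\rangle\ge0$, and maximality yields (a).

Clearly $\cS=\cR\cap\ker K$. The time averages of $e^{tK}$ tend to $P_{\ker K}$, so convexity gives $P_{\ker K}\cR=\cS$. The curve $e^{tK}x$ converges only if $Kx=0$. Conversely, if $K=0$, each trajectory has a cluster point in $\cS$, and its distance to that point is nonincreasing.
\end{proof}

\subsection{A covering lemma for random fields}

In this subsection $\B_r$ is the closed ball of $\R^k$ and $|E|$ is Lebesgue measure.

\begin{lemma}\label{lem:cover}
Given $k\ge1$ and $H>0$, there are $\eta,c>0$ with the following property. If $(\Phi(b))_{b\in\B_1}$ are $\R^k$-valued random variables such that
\[
\E\|\Phi(b)-\Phi(b')\|^{2k}\le H\|b-b'\|^{2k},\qquad \E\|\Phi(b)-b\|\le\eta\qquad(b,b'\in\B_1),
\]
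then $\sup_{b\in\B_1}\Prob(\Phi(b)\in E)\ge c|E|^2$ for every Borel set $E\subset\B_{1/2}$.
\end{lemma}

\begin{proof}
All constants depend only on $k$ and $H$. By Kolmogorov's criterion we may take $\Phi$ continuous. Its difference quotients are bounded in $L^{2k}(\Prob\otimes db)$. Hence $\Phi\in W^{1,2k}(\operatorname{int}\B_1)$ almost surely, and $\E\|\nabla\Phi\|_{L^{2k}}^{2k}\le C$. By Markov's inequality, on an event $\Omega_0$ of probability at least $1/2$,
\[
\|\nabla\Phi\|_{L^{2k}}\le C',\qquad\|\Phi-\mathrm{Id}\|_{L^1}\le4\eta|\B_1|.
\]
On $\Omega_0$, Morrey's inequality bounds the $\frac12$-H\"older seminorm of $\Phi-\mathrm{Id}$. For small $\eta$ it follows that $\sup\|\Phi-\mathrm{Id}\|\le1/4$. For $y\in\B_{1/2}$, the map $b\mapsto y+b-\Phi(b)$ then sends $\B_1$ into itself, and Brouwer's theorem gives $y\in\Phi(\B_1)$. Moreover $\Phi^{-1}(E)\subset\B_{3/4}$.

We now use the volume estimate of Marcus and Mizel \cite{MM}. Let $O\subset\operatorname{int}\B_1$ be an open set containing $\Phi^{-1}(E)$, and write it as a union of nonoverlapping cubes $Q_i$. By the inequalities of Morrey and Cauchy--Schwarz,
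\[
|E|\le\sum_i|\Phi(Q_i)|\le C\sum_i|Q_i|^{1/2}\Big(\int_{Q_i}\|\nabla\Phi\|^{2k}\Big)^{1/2}\le C''|O|^{1/2}.
\]
Thus $|\Phi^{-1}(E)|\ge(|E|/C'')^2$ on $\Omega_0$. We conclude from $\int_{\B_1}\Prob(\Phi(b)\in E)\,db=\E|\Phi^{-1}(E)|$.
\end{proof}

\section{The SDI Model and its Shifted Solutions}\label{sec:model}

Let $B$ be an $\ell$-dimensional Brownian motion on a filtered space satisfying the usual conditions, and let $X_0$ be $\cF_0$-measurable, square-integrable and $D$-valued. We use the notion of solution of \cite[Definition~3.1]{GPS}. It involves a martingale that cancels the part of the noise orthogonal to $L$. We therefore replace $\sigma$ by $P_L\sigma$ once and for all, and omit that martingale.

We allow an additional deterministic drift $f\in L^1(\R_+;L)$. A solution then consists of continuous adapted processes $X$ and $Y$, with $X$ in $D$ and $Y$ of locally bounded variation, such that
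\begin{equation}\label{eq:def}
dX_\tau=-dY_\tau+f(\tau)\,d\tau+\sigma(\tau,X_\tau)\,dB_\tau,\qquad\langle X_\tau-u_\tau,dY_\tau-u^*_\tau\,d\tau\rangle\ge0
\end{equation}
for all continuous adapted $(u,u^*)$ with values in $\gph A$.

\begin{assumption}\label{ass}
The map $\sigma$ is Borel and nonrandom. There are a constant $\Lambda\ge1$ and nonnegative functions $s,\kappa\in L^2(\R_+)$ such that, for all $t,x,y$,
\begin{enumerate}[label=\alph*)]
\item $\|\sigma(t,x)-\sigma(t,y)\|\le\kappa(t)\|x-y\|$ and $\|\sigma(t,x)\|\le\Lambda s(t)$;
\item $\sigma\sigma^*(t,x)\succeq s(t)^2P_V$;
\item $v(t):=\int_t^\infty s(\tau)^2\,d\tau>0$.
\end{enumerate}
We call $\sigma$ \emph{elliptic} if b) holds with $P_L$ in place of $P_V$.
\end{assumption}

This assumption is in force from now on. For example, the noise $s(t)\,\mathrm{Id}$ is elliptic for every $A$. We record the times at which the remaining standard deviation is halved:
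\[
t_n:=\min\{t\ge0:v(t)=4^{-n}v(0)\},\qquad\Delta_n:=t_{n+1}-t_n .
\]
Thus $t_0=0$ and $t_n\to\infty$.

By \cite[Theorem~3.2]{GPS}, problem \eqref{eq:def} has a pathwise unique solution from any initial time and point. For $\sigma=0$ and $f=0$ it is given by $(T_t)$. Any two solutions, even with different $f$ and $\sigma$, satisfy
\begin{equation}\label{eq:mono}
\langle X_\tau-X'_\tau,dY_\tau-dY'_\tau\rangle\ge0;
\end{equation}
see \cite[Proposition~6.17]{PR}. Indeed, test both with $u=(\mathrm{Id}+\varepsilon A)^{-1}(m)$ and $u^*=(m-u)/\varepsilon$, where $m=(X+X')/2$, add, and let $\varepsilon\to0$. In particular, solutions depend continuously on the initial point. By the Yamada--Watanabe theorem \cite{Kurtz} they are unique in law, and they have the Markov property.

Unless stated otherwise, $X$ denotes the solution of \eqref{SDI}. It\^o's formula and \eqref{eq:mono} give
\begin{equation}\label{eq:shadow}
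\E\big[\|X_{t+h}-T_hX_t\|^2\mid\cF_t\big]\le\Lambda^2v(t).
\end{equation}

We remove the rotation by setting
\[
Z_\tau:=e^{-\tau K}X_\tau,\qquad dU_\tau:=e^{-\tau K}(dY_\tau+KX_\tau\,d\tau),\qquad G(\tau,z):=e^{-\tau K}\sigma(\tau,e^{\tau K}z).
\]
Then $dZ=-dU+G\,dB$, the coefficient $G$ obeys the same bounds as $\sigma$, and $d(Z_\tau;\cR)=d(X_\tau;\cR)$. Since $K$ is skew, \eqref{eq:mono} also holds for the pairs $(Z,U)$. Testing \eqref{eq:def} with $u=e^{\tau K}w_\tau$ and $u^*=-Ku$ gives
\begin{equation}\label{eq:fejer}
\langle Z_\tau-w_\tau,dU_\tau\rangle\ge0\quad\text{for every continuous adapted $\cR$-valued }w.
\end{equation}
The next proposition follows the argument of \cite[Theorem~4.2]{GPS}, carried out in this rotating frame.

\begin{proposition}\label{prop:conv}
Almost surely, $Z_t$ converges to some $Z_\infty\in\cR$, and $\frac1t\int_0^tX_\tau\,d\tau\to X^\star:=P_{\ker K}Z_\infty$. The path $X$ converges if and only if $KZ_\infty=0$.
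\end{proposition}

\begin{proof}
By \eqref{eq:fejer}, $\|Z_t-w\|^2+\Lambda^2v(t)$ is a nonnegative supermartingale for each $w\in\cR$. Using a countable dense subset, we find that almost surely $\|Z_t-w\|$ converges for all $w\in\cR$. Letting $h\to\infty$ and then $t\to\infty$ in \eqref{eq:shadow} shows that $d(Z_t;\cR)\to0$ in probability. So almost every path has a cluster point in $\cR$, and converges to it. The other claims follow from $X_t-e^{tK}Z_\infty\to0$.
\end{proof}

We denote by $\mu$ the law of $Z_\infty$. If all deterministic trajectories converge, then $Z=X$, $\cR=\cS$, and $\mu$ is the law of $X^\star$.

Now fix $t\ge0$ and $z\in e^{-tK}D$, and put $\theta(\tau):=1-v(\tau)/v(t)$ for $\tau\ge t$. For $a\in V$, solve \eqref{eq:def} on $[t,\infty[$ with $f(\tau)=\theta'(\tau)e^{\tau K}a$. In the rotating frame this reads
\begin{equation}\label{eq:shift}
dZ^a_\tau=-dU^a_\tau+a\,d\theta(\tau)+G(\tau,Z^a_\tau)\,dB_\tau,\qquad Z^a_t=z,\quad U^a_t=0 .
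\end{equation}
These processes also satisfy \eqref{eq:mono} and \eqref{eq:fejer}. We write $\Prob_{t,z}$ for the law of $Z^0$.

\begin{lemma}\label{lem:shift}
Let $a,b\in V$.
\begin{enumerate}[label=(\alph*)]
\item For every Borel set $\Gamma$ of paths, $\Prob_{t,z}(\Gamma)\ge e^{-\|a\|^2/v(t)}\,\Prob(Z^a\in\Gamma)^2$. In particular, $Z^a$ converges almost surely to some $Z^a_\infty\in\cR$.
\item For $q\ge2$, $\E\|Z^a_\infty-Z^b_\infty\|^q\le H_q\|a-b\|^q$, where $H_q$ depends only on $q$ and $\|\kappa\|_{L^2}$.
\item Suppose that $w,w+a\in\cR$, and put $\delta^2:=\|z-w\|^2+\Lambda^2v(t)$. Then $\E\|Z^a_\infty-w-a\|^2\le\delta^2$.
\item Suppose in addition that $[w,w+a]+\B^W_r\subset\cR$ for a subspace $W$ and some $r>0$. Then
\[
\E\sup_{\tau\ge t}\|P_WU^a_\tau\|\le\frac{\delta^2}{2r},\qquad
\E\|P_W(Z^a_\infty-z-a)\|\le\Lambda\sqrt{v(t)}+\frac{\delta^2}{2r}.
\]
\end{enumerate}
\end{lemma}

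\begin{proof}
(a) When $s(\tau)>0$, the bound $GG^*\succeq s^2P_V$ implies that $a$ is in the range of $G$ and $\|G^+a\|\le\|a\|/s$, where $G^+$ is the pseudoinverse. Since $\theta'=s^2/v(t)$, the process $h_\tau:=\theta'(\tau)G(\tau,Z^a_\tau)^+a$ satisfies $Gh=\theta'a$ and $\int_t^\infty\|h\|^2d\tau\le\|a\|^2/v(t)$. Therefore
\[
\mathcal E:=\exp\Big(-\int_t^\infty\langle h,dB\rangle-\frac12\int_t^\infty\|h\|^2d\tau\Big)
\]
is the density of a probability $\mathbb Q\sim\Prob$, and $\E\,\mathcal E^{-1}\le e^{\|a\|^2/v(t)}$. By Girsanov's theorem and uniqueness in law, $Z^a$ has law $\Prob_{t,z}$ under $\mathbb Q$. The Cauchy--Schwarz inequality gives $\Prob(Z^a\in\Gamma)^2\le\mathbb Q(Z^a\in\Gamma)\,\E\,\mathcal E^{-1}$.

(b) Let $J:=\|Z^a-Z^b\|$. By It\^o's formula, \eqref{eq:mono} and Young's inequality, up to a local martingale,
\[
dJ^q\le\big(\|a-b\|^q+(q-1)J^q\big)\,d\theta+\tfrac12q(q-1)\kappa^2J^q\,d\tau .
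\]
Localization, Gr\"onwall's lemma and Fatou's lemma give the claim, since $\int d\theta=1$.

(c) The curve $w_\tau:=w+\theta(\tau)a$ lies in $\cR$. By \eqref{eq:fejer}, $\mathcal Y_\tau:=\int_t^\tau\langle Z^a-w_\cdot,dU^a\rangle$ is nondecreasing. The drift $a\,d\theta$ cancels in $Z^a_\tau-w_\tau$, so It\^o's formula and Fatou's lemma yield
\[
\E\|Z^a_\infty-w-a\|^2+2\,\E\,\mathcal Y_\infty\le\delta^2 .
\]

(d) Apply \eqref{eq:fejer} to $w_\tau+e$, for $e$ in a countable dense subset of $\B^W_r$. This gives $r\|P_WU^a_\tau\|\le\mathcal Y_\tau$ for all $\tau$, hence the first bound. The second follows from \eqref{eq:shift} and It\^o's isometry.
\end{proof}

The error in (c) is of order $\delta$, while the contribution of the operator in (d) is of order $\delta^2$. This difference is the origin of the two thresholds.

\section{The Law of the Limit for Monotone Inclusions}\label{sec:law}

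Fix $\eta,c>0$ that are admissible in Lemma~\ref{lem:cover} for all pairs $(k,H_{2k})$ with $1\le k\le d$.

\begin{proposition}\label{prop:minor}
Suppose that $k:=\dim V\ge1$. Let $z\in e^{-tK}D$, $w:=\proj_\cR z$ and $\delta^2:=d(z;\cR)^2+\Lambda^2v(t)$. If $y+\B^V_\varrho\subset\cR$ and $\varrho\ge\delta/\eta$, then every Borel set $E\subset y+\B^V_{\varrho/2}$ satisfies
\[
\Prob_{t,z}(Z_\infty\in E)\ge c^2\Big(\frac{\lambda_\cR(E)}{\varrho^k}\Big)^4\exp\Big(-\frac{(\|y-w\|+\varrho)^2}{v(t)}\Big).
\]
\end{proposition}

\begin{proof}
For $b\in\B^V_1$, put $a(b):=y-w+\varrho b$ and $\Phi(b):=(Z^{a(b)}_\infty-y)/\varrho\in V$. By Lemma~\ref{lem:shift}(b) and (c), this field satisfies the hypotheses of Lemma~\ref{lem:cover}. Apply that lemma to $(E-y)/\varrho$, and then use Lemma~\ref{lem:shift}(a).
\end{proof}

We can now state the main result. It needs no assumption on $A$ and no rate of decay for the noise.

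\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\lambda_\cR\ll\mu$.
\item If $N\subset\cR$ is a Borel set with $\lambda_\cR(N)=0$, then
\[
\frac{d(Z_{t_n};\cR)}{\sqrt{v(t_n)}}\to\infty\quad\text{a.s. on }\{Z_\infty\in N\}.
\]
\item If $F$ is a face of $\cR$, possibly $\cR$ itself, and $N\subset\rint F$ is a Borel set with $\lambda_F(N)=0$, then
\[
\frac{d(Z_{t_n};\aff F)^2}{\sqrt{v(t_n)}}\to\infty\quad\text{a.s. on }\{Z_\infty\in N\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The claims are trivial when $\cR$, respectively $F$, is a point, so we exclude these cases.

(a) Let $\lambda_\cR(E)>0$. The relative boundary of $\cR$ is null, so there is a ball $y+\B^V_\varrho\subset\cR$ such that $E\cap(y+\B^V_{\varrho/2})$ has positive measure. For large $t$, the inequality $d(Z_t;\cR)^2+\Lambda^2v(t)\le\eta^2\varrho^2$ holds with positive probability. Proposition~\ref{prop:minor} and the Markov property give $\mu(E)>0$.

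For (b) and (c), consider the deterministic function $\pi(t,z):=\Prob_{t,z}(Z_\infty\notin N)$. By the Markov property and L\'evy's zero--one law,
\begin{equation}\label{eq:levy}
\pi(t_n,Z_{t_n})\to0\quad\text{a.s. on }\{Z_\infty\in N\}.
\end{equation}
Fix an outcome for which $z_n:=Z_{t_n}$ converges to a point $z_\infty\in N$ and \eqref{eq:levy} holds.

(b) Fix a ball $y_0+\B^V_r\subset\cR$. Let $w_n$ and $\delta_n$ be associated with $(t_n,z_n)$ as in Proposition~\ref{prop:minor}, and put
\[
\varrho_n:=\delta_n/\eta,\qquad y_n:=w_n+(\varrho_n/r)(y_0-w_n).
\]
For large $n$ we have $\varrho_n\le r$, so $y_n+\B^V_{\varrho_n}\subset\cR$ by convexity. The proposition, applied to $E=(y_n+\B^V_{\varrho_n/2})\setminus N$, gives
\[
\pi(t_n,z_n)\ge c'\exp\Big(-\Big(1+\frac{\|y_0-w_n\|}{r}\Big)^2\frac{\delta_n^2}{\eta^2v(t_n)}\Big),
\]
with $c'>0$ independent of $n$. As $(w_n)$ is bounded, \eqref{eq:levy} forces $\delta_n^2/v(t_n)\to\infty$. This is the claim.

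(c) Let $W:=\operatorname{span}(F-F)$ and choose $r>0$ with $z_\infty+\B^W_{3r}\subset F$. This time put
\[
w_n:=\proj_{\aff F}z_n,\qquad\delta_n^2:=\|z_n-w_n\|^2+\Lambda^2v(t_n),\qquad
\varrho_n:=\frac1\eta\Big(\Lambda\sqrt{v(t_n)}+\frac{\delta_n^2}{2r}\Big).
\]
For large $n$ we have $w_n+\B^W_{2r}\subset F$ and $\varrho_n\le r$. Start \eqref{eq:shift} from $(t_n,z_n)$ and define
\[
\Phi(b):=P_W(Z^{\varrho_nb}_\infty-w_n)/\varrho_n,\qquad b\in\B^W_1 .
\]
Since $P_W(z_n-w_n)=0$, Lemma~\ref{lem:shift}(b) and (d) show that Lemma~\ref{lem:cover} applies. The set $E:=\B^W_{1/2}\setminus\varrho_n^{-1}(N-w_n)$ has full measure in $\B^W_{1/2}$, and $\Phi(b)\in E$ implies $Z^{\varrho_nb}_\infty\notin N$. Lemma~\ref{lem:shift}(a) then gives $\pi(t_n,z_n)\ge c'\exp(-\varrho_n^2/v(t_n))$. By \eqref{eq:levy}, $\varrho_n/\sqrt{v(t_n)}\to\infty$, which is the claim.
\end{proof}

\begin{remark}
If $\cR$ has nonempty interior in $L$, then $d(Z_t;\aff\cR)=0$. By (c), the singular part of $\mu$ is then carried by the relative boundary of $\cR$, however fast the noise decays.
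\end{remark}

The first assertion below includes the converse of \cite[Theorem~4.2]{GPS}.

\begin{corollary}\label{cor:converse}
The process $X$ converges almost surely if and only if every trajectory of $(T_t)$ converges. If $\mu\sim\lambda_\cR$, then the law of $X^\star$ is equivalent to $\lambda_\cS$, and the probability that $X$ converges is $0$ or $1$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:conv}, the probability of convergence is $\mu(\cS)$. If $K=0$, it equals $1$. If $K\neq0$, then $\cS$ lies in a proper subspace of $V$. Hence $\mu(\cS)<1$ by Theorem~\ref{thm:main}(a), and $\mu(\cS)=0$ if $\mu\sim\lambda_\cR$. Finally, $P_{\ker K}$ maps $\rint\cR$ onto $\rint\cS$. By Fubini's theorem, the image of $\lambda_\cR$ under this map has the same null sets as $\lambda_\cS$.
\end{proof}

We next turn Theorem~\ref{thm:main} into conditions on the deterministic flow and the noise schedule.

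\begin{theorem}\label{thm:rates}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $\liminf_n2^n\rho_R(\Delta_n)<\infty$ for every $R$, then $\mu\sim\lambda_\cR$.
\item If $\liminf_n2^n\rho_R(\Delta_n)^2<\infty$ for every $R$, then $\mu|_{\rint F}\ll\lambda_F$ for every face $F$ of $\cR$.
\item If $\sigma$ is elliptic and $\sum_n\exp(-C4^n\rho_R(\Delta_n)^2)=\infty$ for all $C,R>0$, then $\mu\sim\lambda_\cR$.
\end{enumerate}
If $\rho_R(t)=O(t^{-\beta})$ with $\beta>0$, then for this $R$ the condition in (a) follows from $\limsup_{t\to\infty}t^{2\beta}v(t)>0$, and the condition in (b) follows from $\limsup_{t\to\infty}t^{4\beta}v(t)>0$.
\end{theorem}

\begin{proof}
The events $\Omega_R:=\{\sup_t\|X_t\|\le R\}$ increase to an event of probability one, so we may work on one of them. Put
\[
d_n:=d(X_{t_n};\cR),\qquad e_n:=d(T_{\Delta_n}X_{t_n};\cR),\qquad\xi_n:=2^n\|X_{t_{n+1}}-T_{\Delta_n}X_{t_n}\|.
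\]
By \eqref{eq:shadow},
\begin{equation}\label{eq:rec}
d_{n+1}\le e_n+2^{-n}\xi_n,\qquad\E[\xi_n^2\mid\cF_{t_n}]\le\Lambda^2v(0),
\end{equation}
and $e_n\le\rho_R(\Delta_n)$ when $\|X_{t_n}\|\le R$.

(a) Take a deterministic subsequence along which $2^n\rho_R(\Delta_n)$ is bounded. Along it, $\liminf\xi_n<\infty$ almost surely by Fatou's lemma. So $\liminf2^nd_n<\infty$ on $\Omega_R$, and we conclude by Theorem~\ref{thm:main}(a) and (b).

(b) Lemma~\ref{lem:shift}(c) with $a=0$ gives
\begin{equation}\label{eq:tail}
\E\big[\|Z_\infty-Z_t\|^2\mid\cF_t\big]\le4\big(d(Z_t;\cR)^2+\Lambda^2v(t)\big).
\end{equation}
Thus the variables $\xi'_n:=\|Z_\infty-Z_{t_n}\|/(d_n+2^{-n})$ are bounded in $L^2$. On $\Omega_R\cap\{Z_\infty\in F\}$,
\[
d(Z_{t_{n+1}};\aff F)\le\xi'_{n+1}\big(\rho_R(\Delta_n)+2^{-n}(1+\xi_n)\big).
\]
Apply Fatou's lemma to $\xi_n+\xi'_{n+1}$ along a subsequence on which $2^n\rho_R(\Delta_n)^2$ is bounded. We get $\liminf2^nd(Z_{t_n};\aff F)^2<\infty$ on this event, and conclude by Theorem~\ref{thm:main}(c).

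(c) Below, the positive constants $c_i,C_i$ depend only on $\Lambda$ and $v(0)$. We claim that
\begin{equation}\label{eq:hit}
\Prob(2^{n+1}d_{n+1}\le C_1\mid\cF_{t_n})\ge c_1\exp(-C_24^nd_n^2).
\end{equation}
Let $w:=\proj_\cR Z_{t_n}$ and $\nu:=\inf\{\tau\ge t_n:\|Z_\tau-w\|\le2^{-n}\}$. Up to time $\nu$, It\^o's formula and \eqref{eq:fejer} give
\[
\|Z_\tau-w\|\le d_n+2^{n-1}\Lambda^2v(t_n)+\mathcal M_\tau,\qquad
\mathcal M_\tau:=\int_{t_n}^{\tau\wedge\nu}\Big\langle\frac{Z-w}{\|Z-w\|},G\,dB\Big\rangle .
\]
Write $\mathcal M_\tau=\widetilde B_{[\mathcal M]_\tau}$, where $\widetilde B$ is a Brownian motion independent of $\cF_{t_n}$, possibly on an enlarged space. Since $Z-w\in L$, ellipticity gives $[\mathcal M]_{t_{n+1}}\ge\frac34v(t_n)$ on $\{\nu>t_{n+1}\}$. On that event, therefore,
\[
\widetilde B_{3v(t_n)/4}>-d_n-2^{-n-1}\Lambda^2v(0).
\]
The Gaussian lower tail bound yields $\Prob(\nu\le t_{n+1}\mid\cF_{t_n})\ge2c_1\exp(-C_24^nd_n^2)$. On $\{\nu\le t_{n+1}\}$, optional stopping gives $\E[\|Z_{t_{n+1}}-w\|^2\mid\cF_\nu]\le4^{-n}(1+\Lambda^2v(0))$. Chebyshev's inequality now proves \eqref{eq:hit}.

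On $\{\|X_{t_n}\|\le R\}$, \eqref{eq:rec} shows that $2^{n+1}d_{n+1}\le2^{n+1}\rho_R(\Delta_n)+C_3$ with conditional probability at least $1/2$. Using \eqref{eq:hit} at step $n+1$, we obtain on this event
\[
\Prob(2^{n+2}d_{n+2}\le C_1\mid\cF_{t_n})\ge c_2\exp\big(-8C_24^n\rho_R(\Delta_n)^2\big).
\]
The sum of the right-hand sides diverges over the even or over the odd integers. The conditional Borel--Cantelli lemma along that class gives $\liminf2^nd_n\le C_1$ on $\Omega_R$. We conclude as in (a).

For the last assertion, let $m\in\{1,2\}$ and suppose that $2^n\rho_R(\Delta_n)^m\to\infty$. Then $\Delta_n=o(2^{n/(m\beta)})$, and by summation $t_{n+1}=o(2^{n/(m\beta)})$. As $v\le4^{-n}v(0)$ on $[t_n,t_{n+1}]$, this implies $t^{2m\beta}v(t)\to0$.
\end{proof}

\begin{corollary}\label{cor:slow}
For every maximal monotone $A$ with a zero, there is a positive function $v_A$ decreasing to $0$ such that $\mu\sim\lambda_\cR$ whenever $\limsup_{t\to\infty}v(t)/v_A(t)>0$.
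\end{corollary}

\begin{proof}
Choose $h_n\ge1$ with $\rho_n(h_n)\le2^{-n}$, and put $r_n:=2(h_0+\dots+h_n)$. Let $v_A:=2^{-n}$ on $[r_n,r_{n+1}[$ and $v_A:=1$ on $[0,r_0[$. If $\Delta_n<h_n$ for all large $n$, then eventually $t_{n+1}\le r_n$, so $v/v_A\to0$. Under our hypothesis, then, $\Delta_n\ge h_n$ infinitely often, and Theorem~\ref{thm:rates}(a) applies.
\end{proof}

Below the second threshold, we can also identify the law at the scale of the remaining noise.

\begin{theorem}\label{thm:llt}
Suppose that $\rho_R(t)=O(t^{-\beta})$ for every $R$, and that $\sigma=s(t)P_L$ with $s(t)=(1+t)^{-\alpha}$ and $\frac12<\alpha<\frac12+2\beta$. Let $F$ be a face of $\cR$ and $W:=\operatorname{span}(F-F)$. Then, in probability as $t\to\infty$,
\[
\mathbf 1_{\{Z_\infty\in\rint F\}}\,\big\|\Prob(Z_\infty\in\cdot\mid\cF_t)-\mathcal N\big(\proj_{\aff F}Z_t,\,v(t)P_W\big)\big\|_{\mathrm{TV}}\to0 .
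\]
\end{theorem}

\begin{proof}
By \eqref{eq:shadow} on $[t/2,t]$ and \eqref{eq:tail}, the variables $\|Z_t-Z_\infty\|^2/(t^{-2\beta}+v(t))$ are tight. Hence $\|Z_t-Z_\infty\|^2/\sqrt{v(t)}\to0$ in probability. It suffices to work along a sequence of times for which this holds almost surely. Fix a typical outcome with $Z_\infty\in\rint F$, and write $z=Z_t$. L\'evy's law gives $\Prob_{t,z}(Z_\infty\in F)\to1$. So we need only show that the law of
\[
\Xi:=P_W(Z^0_\infty-z)/\sqrt{v(t)}
\]
tends in total variation to the standard Gaussian measure $\mathsf n$ on $W$.

The vector $\mathsf g:=v(t)^{-1/2}P_W\int_t^\infty s(\tau)e^{-\tau K}dB_\tau$ has law $\mathsf n$. Lemma~\ref{lem:shift}(d), with $a=0$ and $w=\proj_{\aff F}z$, gives $\E\|\Xi-\mathsf g\|\to0$. Gaussian regression yields
\[
\int_t^\cdot sP_L\,dB=\mathsf m+\sqrt{v(t)}\int_t^\cdot e^{\tau K}\mathsf g\,d\theta(\tau),
\]
where the path $\mathsf m$ is independent of $\mathsf g$. The domain of $A$ has nonempty interior in $L$, so the inclusion has a unique solution for every continuous $L$-valued additive input \cite{Cepa}. Freeze $\mathsf m$ and replace $\mathsf g$ by $b\in W$. By \eqref{eq:mono}, the solution is $\sqrt{v(t)}$-Lipschitz in $b$, uniformly in time. For almost every $\mathsf m$, its limit in the rotating frame exists for almost every $b$, hence for all $b$. Thus $\Xi=\Psi_{\mathsf m}(\mathsf g)$, where $\Psi_{\mathsf m}\colon W\to W$ is nonexpansive.

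It follows that $\varepsilon:=\sup_{\|b\|\le R+1}\|\Psi_{\mathsf m}(b)-b\|$ tends to $0$ in probability, for every $R$. If $\varepsilon\le1$, Brouwer's theorem gives each $y\in\B^W_R$ a preimage within distance $\varepsilon$. The Jacobian of $\Psi_{\mathsf m}$ is at most $1$ in absolute value, so the area formula gives
\[
\mathsf n(\Psi_{\mathsf m}^{-1}(E))\ge e^{-\varepsilon(R+1)}\mathsf n(E)\qquad\text{for Borel }E\subset\B^W_R .
\]
The image of $\mathsf n$ under $\Psi_{\mathsf m}$ is therefore within $1-e^{-\varepsilon(R+1)}\mathsf n(\B^W_R)$ of $\mathsf n$ in total variation. Average over $\mathsf m$, then let $t\to\infty$ and $R\to\infty$.
\end{proof}

\section{Stochastic Subdifferential Inclusions and Sharpness}\label{sec:sub}

Let $A=\partial\varphi$, with $\varphi$ proper, convex and lower semicontinuous and $0\in\cS=\operatorname{argmin}\varphi$. All deterministic trajectories converge \cite{Bruck}, so $\cR=\cS$ and $\mu$ is the law of $X^\star=\lim X_t$. We say that $\varphi$ has an \emph{error bound of exponent} $p\ge1$ if, for every $R$, there is $\gamma>0$ such that
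\begin{equation}\label{eq:EB}
\varphi(x)-\min\varphi\ge\gamma\,d(x;\cS)^p\qquad(\|x\|\le R).
\end{equation}
For $x\in D$ with $\|x\|\le R$, the subgradient inequality shows that $y(t):=d(T_tx;\cS)$ satisfies
\begin{equation}\label{eq:ode}
y'\le-\gamma y^{p-1}\quad\text{a.e. on }\{y>0\}.
\end{equation}
For $p>2$ this gives $\rho_R(t)=O(t^{-\beta})$ with $\beta=1/(p-2)$.

\begin{corollary}\label{cor:semi}
Suppose that $\limsup_{t\to\infty}t^\varepsilon v(t)>0$ for every $\varepsilon>0$, as is the case for $v(t)=1/\log(2+t)$. Then the law of $X^\star$ is equivalent to $\lambda_\cS$ for every semialgebraic $\varphi$.
\end{corollary}

\begin{proof}
Fix $R$. For $r>0$, let $m(r)$ be the minimum of $1$ and $\inf\{\varphi(x)-\min\varphi:\|x\|\le R,\ d(x;\cS)\ge r\}$. This function is positive by lower semicontinuity, nondecreasing and semialgebraic. Hence $m(r)\ge\gamma r^p$ on $]0,R]$ for some $\gamma>0$ and $p>2$, which is \eqref{eq:EB} for this $R$. Apply Theorem~\ref{thm:rates}(a).
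\end{proof}

In particular, one noise schedule serves all linear and semidefinite programs that have a solution.

For the negative results we use the noise still to come, $I_t:=\int_t^\infty s\,dB$. It has the law of $(B_{v(t)})_{t\ge0}$.

\begin{lemma}\label{lem:trap}
Let $d=1$ and $\sigma=s$. Let $\psi>0$ be a $\mathcal C^1$ function with $\Prob(|I_t|\le\psi(t)\text{ for all }t)>0$. Suppose that $\varphi$ is convex and $\mathcal C^1$, that $\cS={]-\infty,0]}$, and that $\varphi'(2\psi)\le-\psi'$. If $X_0=2\psi(0)$, then $\Prob(X^\star=0)>0$.
\end{lemma}

\begin{proof}
On the given event, $\zeta:=X+I$ satisfies $\zeta'=-\varphi'(\zeta-I)$ and $\zeta_0\ge\psi(0)$. Whenever $\zeta<\psi$, we have $\zeta'\ge-\varphi'(2\psi)\ge\psi'$. Hence $\zeta\ge\psi$ at all times. So $X\ge0$, and its limit in $\cS$ is $0$.
\end{proof}

\begin{remark}
No schedule serves all convex functions. Indeed, by Egorov's theorem there are $m>0$ and $0=r_0<r_1<\dots\to\infty$ such that, with positive probability, $|I_t|\le m2^{-j}$ for all $j$ and all $t\ge r_j$. Apply the lemma to $\psi(t):=m\sum_j2^{-j}e^{1-t/r_{j+1}}$ and to the function defined by $\varphi'(2\psi):=-\psi'$, with $\varphi'$ extended continuously by constants.
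\end{remark}

Once the exponent is fixed, the admissible schedules can be described exactly.

\begin{theorem}\label{thm:exact}
Let $p\ge1$, and let $s\in L^2(\R_+)$ be nonnegative with $v>0$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The law of $X^\star$ is equivalent to $\lambda_\cS$ in every dimension, for every $\varphi$ with an error bound of exponent $p$, every elliptic $\sigma$ satisfying Assumption~\ref{ass} with this $s$, and every $X_0$.
\item For $d=1$, $\sigma=s$ and $\varphi(x)=\gamma x_+^p/p$, one has $\Prob(X^\star=0)=0$ for all $\gamma>0$ and $X_0\in\R$.
\item Either $p<2$; or $p=2$ and $\sup_{n\ge1}t_n/n=\infty$; or $p>2$ and
\begin{equation}\label{eq:series}
\sum_{n\ge1}\exp\big(-C\,4^n\,t_n^{-2/(p-2)}\big)=\infty\quad\text{for every }C>0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).

\emph{(ii) implies (iii).} Suppose that (iii) fails. We use the bound
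\[
\Prob\Big(\sup_{t\ge t_n}|I_t|>y\Big)\le2\exp\big(-4^ny^2/(2v(0))\big).
\]
If $p>2$, put $\beta:=1/(p-2)$ and $\psi_0(t):=(1+t)^{-\beta}$. The bound is summable for $y=C't_{n+1}^{-\beta}$ with $C'$ large. If $p=2$, then $t_n\le C'n$. Choose $\beta>0$ with $e^{\beta C'}<2$ and put $\psi_0(t):=e^{-\beta t}$. The bound is then summable for $y=\psi_0(t_{n+1})$.

In both cases $\psi_0'=-\beta\psi_0^{p-1}$, and $\sup_t|I_t|/\psi_0(t)<\infty$ almost surely by the Borel--Cantelli lemma. Lemma~\ref{lem:trap} applies with $\psi=m\psi_0$ for large $m$ and $\gamma=\beta m(2m)^{1-p}$. So (ii) fails.

\emph{(iii) implies (i) for $p>2$.} Put $\beta:=1/(p-2)$ and $b_j:=4^j\Delta_j^{-2\beta}$. By Theorem~\ref{thm:rates}(c), it suffices to show that $\sum_je^{-Cb_j}=\infty$ for every $C>0$. Suppose that this sum is finite for some $C$, and let $\chi:=2^{-1/(2\beta)}$. Since $t_{n+1}=\sum_{j\le n}\Delta_j$, some $j\le n$ satisfies $\Delta_j\ge(1-\chi)\chi^{n-j}t_{n+1}$. For this $j$,
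\[
4^nt_{n+1}^{-2\beta}\ge(1-\chi)^{2\beta}\,2^{n-j}b_j .
\]
With $C':=C(1-\chi)^{-2\beta}$ we obtain
\[
\sum_ne^{-C'4^nt_{n+1}^{-2\beta}}\le\sum_j\sum_{i\ge0}e^{-C2^ib_j}\le\sum_j\frac{e^{-Cb_j}}{1-e^{-Cb_j}}<\infty,
\]
contrary to \eqref{eq:series}.

\emph{(iii) implies (i) for $p\le2$.} Let $N\subset\cS$ be $\lambda_\cS$-null. We use the notation of \eqref{eq:rec} and derive a contradiction almost surely on $\Omega_R\cap\{X^\star\in N\}$. On this event $2^nd_n\to\infty$, by Theorem~\ref{thm:main}(b). For every $m$, \eqref{eq:rec} gives
\[
\Prob\big(2^nd_{n+1}\le m+\Lambda\sqrt{2v(0)}\mid\cF_{t_n}\big)\ge\tfrac12\quad\text{on }\{2^ne_n\le m\}.
\]
The conditional Borel--Cantelli lemma shows that $2^ne_n\to\infty$ as well.

If $p<2$, then $e_n>0$ for large $n$, so \eqref{eq:ode} and \eqref{eq:rec} yield
\[
d_{n+1}^{2-p}\le d_n^{2-p}-(2-p)\gamma\Delta_n+(2^{-n}\xi_n)^{2-p}.
\]
The last terms are almost surely summable and $\sum\Delta_n=\infty$, which is impossible.

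If $p=2$, then $d_{n+1}\le e_n(1+\xi_n)\le d_ne^{-\gamma\Delta_n+\xi_n}$ for large $n$. Since eventually $d_n\ge2^{-n}$,
\[
\gamma t_n\le O(1)+n\log2+\sum_{j<n}\xi_j .
\]
Along a subsequence with $t_n/n\to\infty$, Fatou's lemma gives $\liminf n^{-1}\sum_{j<n}\xi_j<\infty$, again a contradiction. Thus $\mu(N)=0$, and Theorem~\ref{thm:main}(a) completes the proof.
\end{proof}

For $s(t)=(1+t)^{-\alpha}$, condition \eqref{eq:series} holds exactly when $\alpha\le\frac12+\beta$. So the first threshold is optimal. The next result shows that the second one is optimal too.

\begin{proposition}\label{prop:atom}
Let $p>2$, $\beta:=1/(p-2)$ and $\gamma:=3^{1-p}\beta$. Define on $\R^2$
\[
\varphi(x,y):=\frac{\gamma\,|y|^p}{p\,(2-|x|)^{p-1}}\quad\text{if }|x|\le1,\qquad\varphi(x,y):=\infty\quad\text{otherwise}.
\]
This function is convex and has an error bound of exponent $p$, with $\cS=[-1,1]\times\{0\}$. Suppose that $\sigma=s(t)\mathrm{Id}$, that $v(t)=o(t^{-4\beta}/\log\log t)$, and that $X_0=(0,3)$. Then the law of $X^\star$ has an atom at the midpoint of $\cS$.
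\end{proposition}

\begin{proof}
The function $|y|^p/u^{p-1}$ is jointly convex for $u>0$ and nonincreasing in $u$, and $2-|x|$ is concave. So $\varphi$ is convex. The error bound is immediate.

Put $\psi(t):=(1+t)^{-\beta}$, $c_0:=\gamma(p-1)/(p2^p)$ and $\varepsilon:=\min\{1/4,c_0/(2\beta)\}$. By the law of the iterated logarithm at $0$, $\|I_t\|=o(\psi(t)^2)$ almost surely. Thus $I/\psi^2$ is a centred Gaussian element of the separable Banach space $C_0(\R_+;\R^2)$, and its law charges every ball centred at $0$. We work on the event of positive probability on which $\|I\|\le\varepsilon\psi^2$ at all times.

Write $X=(x,y)$ and $X+I=(\zeta_1,\zeta_2)$, and consider times before $|x|$ reaches $1$. In the open strip $\partial\varphi$ is locally bounded. Testing \eqref{eq:def} with constant pairs shows that $Y$ is locally Lipschitz there, and maximality gives $-(\zeta_1',\zeta_2')=Y'\in\partial\varphi(x,y)$ almost everywhere.

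We have $\zeta_2(0)\ge2$. Whenever $\zeta_2<2\psi$, we have $y\le3\psi$, and so
\[
\zeta_2'\ge-\gamma(3\psi)^{p-1}=\psi'\ge2\psi'.
\]
Hence $\zeta_2\ge2\psi$ and $y\ge\psi$. Next, $|\zeta_1(0)|\le\varepsilon$. Whenever $|\zeta_1|>\varepsilon\psi^2$, the coordinate $x$ is nonzero and has the sign of $\zeta_1$, so
\[
|\zeta_1|'=-\frac{\gamma(p-1)\,y^p}{p\,(2-|x|)^p}\le-c_0\psi^p\le(\varepsilon\psi^2)'.
\]
Hence $|\zeta_1|\le\varepsilon\psi^2$ and $|x|\le2\varepsilon\psi^2\le1/2$. The path never leaves the open strip, $x_t\to0$, and therefore $X^\star=(0,0)$.
\end{proof}

\section{Conclusions}

For every maximal monotone operator, slowly vanishing nondegenerate noise selects a zero whose law is equivalent to Lebesgue measure on the solution set. Mass can collect on the relative boundary only when the remaining noise is small compared with the distance to the limit set. It can collect on null sets inside a face only when that noise is small compared with the squared distance to the face. For power schedules, both transitions are located exactly.

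Several questions remain. For general schedules, a factor $\log\log t$ separates Theorem~\ref{thm:rates}(b) from Proposition~\ref{prop:atom}, and we have no exact test for the second transition. We also prove no upper bound on the density. Finally, our argument uses that $\sigma$ is nonrandom with a square-integrable Lipschitz constant, and it would be interesting to know how far this can be relaxed.

\end{document}
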